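# ON THE NORM COMPACTNESS OF THE SAKAWA–SHINDO ITERATES FOR A CLASS OF NONCONVEX CONTROL-AFFINE PROBLEMS WITH SINGULAR ARCS

Claude

*Autonomous unpublished manuscript*

RESUME

On étudie l'algorithme de Sakawa et Shindo, à pas petits et minorés, pour des problèmes réguliers affines en la commande, dont les champs contrôlés commutent et dont les contraintes sont des bornes ou des produits de boules. Si les valeurs d'adhérence faibles vérifient une condition de Kelley–Goh renforcée, la suite des commandes est relativement compacte dans L², sans hypothèse de convexité.

ABSTRACT

J. F. Bonnans proved that the algorithm of Sakawa and Shindo drives the projected gradient to zero and that, for convex problems, a subsequence of the controls converges weakly to a solution. We obtain a conclusion in norm for smooth control-affine problems with commuting controlled fields, when the control set is a box or a product of balls and the steps are small and bounded away from zero. If the weak limit points satisfy a strengthened Kelley–Goh condition, the controls form a relatively compact subset of L² and approach the set of extremals in norm. Singular arcs are allowed. Neither convexity nor a second-order sufficient condition is assumed. The whole sequence converges if one limit point is an isolated extremal. Compactness may fail if the Kelley–Goh matrix is only semidefinite.

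## I - INTRODUCTION

At each iteration, the method of Y. Sakawa and Y. Shindo [11] minimizes the Hamiltonian plus a proximal term while it integrates the new state. Its authors showed that an a.e. limit of a subsequence of the controls satisfies the first-order conditions, but they had to assume that such a subsequence exists. The global convergence theorem of J. F. Bonnans [2, Theorem 3.2] avoids this assumption by proving that the projected gradient tends to zero. For convex problems it yields a subsequence converging weakly to a solution [2, Theorem 3.3].

The method was later analysed for stochastic systems [3] and for systems with delays [8]. In [8], control-affine dynamics give a subsequence converging weakly to a stationary control, while a.e. convergence is either assumed or obtained on a fixed grid. Rates for the cost of a related explicit scheme are proved in [5] under convexity. Convergence in norm of gradient methods is known for bang-bang solutions [10], and for analytic problems with a quadratic control cost [12]. The Palais–Smale condition of [4] is verified there when the Hamiltonian has a unique optimizer at almost every time.

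On a singular arc this uniqueness is lost, and a small projected gradient gives no compactness. For $\dot y=u$, $|u|\le1$ and the cost $\int y^2$, the controls $\sin kt$ are minimizing and their gradients tend to zero uniformly. One must therefore show that the iteration itself cannot build up such oscillations. To our knowledge no published result does this for nonconvex problems.

We work with smooth control-affine problems. The controlled fields commute, which is automatic for a scalar control, and the control set is a product of intervals, balls or similar sets. For small steps bounded away from zero, we prove three statements.

- If the weak limit points satisfy a strengthened Kelley–Goh condition, the iterates are relatively compact in $L^2$ (Theorem 3.1). The subsequence assumed in [11] then exists, and the weak convergence of [2] is strong. Some components of the control may be singular while others switch, and the number of arcs is not restricted.

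- Under the same hypotheses, the whole sequence converges in norm if one limit point is isolated. It also does so if the problem is convex and the coefficients of the control do not depend on the state (Theorem 3.2).

- If the condition holds only in its semidefinite form, there may be no a.e. convergent subsequence, even for a convex $C^\infty$ problem (Proposition 4.1).

## II - THE PROBLEM AND THE ALGORITHM

Let $U\subset\mathbb R^m$ be nonempty, compact and convex. A control is admissible if it is measurable with values in $U$. The state $y(t)\in\mathbb R^n$ and the cost to be minimized are given by

$$\dot y=f_0(y,t)+f_1(y,t)u,\qquad y(0)=0, \tag{2.1}$$

$$J(u)=\int_0^T\big(l_0(y,t)+l_1(y,t)\cdot u\big)\,dt+g(y(T)). \tag{2.2}$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(0,T)$. Integrals without a domain are over $(0,T)$.

The Hamiltonian is $H=H_0+h\cdot u$, with $H_0=l_0+p\cdot f_0$ and $h=(h^1,\dots,h^m)=l_1+f_1^Tp$. The costate solves

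$$\dot p=-H_y,\qquad p(T)=\nabla g(y(T)). \tag{2.3}$$

The switching function $\sigma(t)=h(y(t),p(t),t)$ is the gradient of $J$. An admissible control is an *extremal* if $u(t)$ minimizes $v\mapsto\sigma(t)\cdot v$ over $U$ for a.e. $t$. This is Pontryagin's principle.

Put $\{\phi,\phi'\}=\phi_y\cdot\phi'_p-\phi_p\cdot\phi'_y$ and $D\phi=\phi_t+\{\phi,H_0\}$. Our hypotheses are as follows.

(2.4) The maps $f_0,f_1,l_0,l_1$ are $C^3$ and $g$ is $C^2$. The states of admissible controls exist on $[0,T]$ and are uniformly bounded.

(2.5) $\{h^i,h^{i'}\}=0$ for all $i,i'$.

(2.6) $U=U_1\times\dots\times U_q$, and there is a constant $C$ with the following property. If $v$ and $v'$ minimize over $U_j$ the linear forms $\xi$ and $\xi'$ respectively, then $|\xi|\,|v-v'|\le C|\xi-\xi'|$.

*Remark 2.1.*

Hypothesis (2.5) says that the controlled fields, augmented by the running cost, commute. It holds if $m=1$, or if $f_1$ and $l_1$ do not depend on $y$. Intervals and Euclidean balls have the property required in (2.6), so every box is allowed. □

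Differentiating $\sigma$ and using (2.5), we get

$$\dot\sigma=Dh,\qquad \ddot\sigma=a-Ru,\qquad a=D^2h,\quad R^{ii'}=-\{Dh^i,h^{i'}\}. \tag{2.7}$$

The following facts are standard consequences of (2.4), Gronwall's lemma and Ascoli's theorem. The functions $y,p,\sigma,\dot\sigma,a,R$ are bounded and Lipschitz in $t$, uniformly over admissible controls. They converge uniformly when the controls converge weakly, and $J$ is weakly continuous. For two admissible controls $u,u'$,

$$\|p-p'\|_{H^1}+\|\sigma-\sigma'\|_\infty+\|\dot\sigma-\dot\sigma'\|_\infty\le C\|u-u'\|. \tag{2.8}$$

*Algorithm 1* ([11], [2])

0) Choose an admissible $u^0$ and steps $\varepsilon_k>0$.

1) For $k=1,2,\dots$, compute the costate $p^{k-1}$ of $u^{k-1}$. Then find $u^k$, together with its state $y^k$, such that for a.e. $t$ the value $u^k(t)$ minimizes over $U$

$$v\mapsto H(y^k(t),v,p^{k-1}(t),t)+\frac1{2\varepsilon_k}|v-u^{k-1}(t)|^2.\qquad\square$$

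Let $\sigma^k$ be the switching function of $u^k$, and put $d_k=\|u^k-u^{k-1}\|$. The next proposition is essentially contained in [2].

*Proposition 2.1.*

Assume (2.4) and (2.5). The sequence $\{u^k\}$ is uniquely defined, and

$$u^k=P_U\big(u^{k-1}-\varepsilon_k(\sigma^k+e^k)\big),\qquad \|e^k\|_{H^1}\le Cd_k, \tag{2.9}$$

where $P_U$ is the pointwise projection. There is $\varepsilon_0>0$, depending only on the data, such that if

$$0<\underline\varepsilon\le\varepsilon_k\le\varepsilon_0\quad\text{for all }k, \tag{2.10}$$

then

$$J(u^k)\le J(u^{k-1})-d_k^2,\qquad \sum_k d_k^2\le C. \tag{2.11}$$

In that case $u^k(t)$ minimizes a.e. the linear form $\sigma^k(t)+r^k(t)$ over $U$, with $\|r^k\|\le Cd_k$, and every weak limit point is an extremal. □

*Proof*

The minimizer in step 1 is $P_U(u^{k-1}-\varepsilon_kh(y^k,p^{k-1},t))$. Inserting it in (2.1) gives a differential equation which is locally Lipschitz in $y^k$. Its solution is unique, and global by (2.4). Thus (2.9) holds with $e^k=f_1(y^k,t)^T(p^{k-1}-p^k)$, the bound coming from (2.8).

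The projection inequality gives $\langle\sigma^k+e^k,u^k-u^{k-1}\rangle\le-d_k^2/\varepsilon_k$. Since the gradient is Lipschitz,

$$J(u^k)-J(u^{k-1})\le(C-1/\varepsilon_k)d_k^2 .$$

This proves (2.11), because $J$ is bounded.

Finally take $r^k=e^k+(u^k-u^{k-1})/\varepsilon_k$. For admissible $v$, the inequality $\langle\sigma^k+r^k,v-u^k\rangle\ge0$ passes to the limit along weakly convergent subsequences. □

## III - COMPACTNESS AND CONVERGENCE OF THE ITERATES

From now on a subscript $j\in\{1,\dots,q\}$ denotes the block of components associated with $U_j$, and $P_j$ is the projection onto $U_j$. For $A\subset\{1,\dots,q\}$, the symbols $u_A$ and $R_{AA}$ denote the corresponding subvector and submatrix. Put

$$\rho_j=\max(|\sigma_j|,|\dot\sigma_j|),\qquad \rho_A=\max_{j\in A}\rho_j,\qquad\rho_\emptyset=0.$$

We say that an extremal satisfies the *strengthened Kelley–Goh condition* if, for every $t\in[0,T]$ and every nonempty $A$,

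$$\rho_A(t)=0\ \Longrightarrow\ z\cdot R_{AA}(t)z>0\quad\text{for all }z\ne0. \tag{3.1}$$

This is the strict form of the necessary condition of H. J. Kelley [9] and B. S. Goh [6], imposed at all double zeros of the switching functions.

We measure the oscillations of a control by

$$\Phi_\tau(u)=\min_{w\in H^1}\ \big(\|u-w\|^2+\tau^{-1}\|\dot w\|^2\big),\qquad\tau>0.$$

*Theorem 3.1.*

Assume (2.4) to (2.6) and (2.10). Suppose that every weak limit point of $\{u^k\}$ satisfies (3.1). Then there exist $M_0,\tau_0,C$ such that, for $N\ge M\ge M_0$ and $\tau\ge\tau_0$,

$$\Phi_\tau(u^N)\le\Phi_\tau(u^M)+\frac C{\log\tau}+C\big(J(u^M)-J(u^N)\big). \tag{3.2}$$

The sequence $\{u^k\}$ is relatively compact in $L^2(0,T,\mathbb R^m)$. Each of its subsequences has a further subsequence converging a.e. and in norm to an extremal. In particular, the $L^2$ distance from $u^k$ to the set of extremals tends to zero. □

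*Remark 3.1.*

The hypothesis can be checked on the data whenever $R$ is positive definite everywhere. For instance, take $\ddot x=G(x,t)+u$ in $\mathbb R^m$, with $G$ smooth and bounded, and the running cost $V(x,t)+\frac12|\dot x|^2$. Then $R$ is the identity. The theorem applies for every smooth $V$ and $g$, every horizon and every $u^0$. □

The proof follows $\Phi_\tau$ along the iteration while $\tau$ decreases by a fixed amount at each step. Near singular times, the matrix $R$ produces a damping which pays for this decrease. Switching times produce a term of the wrong sign, and we remove them with weights. Since the switching times may keep moving, the weights have to move too. They will be allowed to grow only where the constraint has already suppressed the oscillations.

The individual tools are classical: Peetre's $K$-functional, of which $\Phi_\tau$ is a quadratic version, Caccioppoli's inequality, logarithmic cut-offs, and the play operator of hysteresis theory.

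The hypotheses of the theorem are in force in the four lemmas below. There are $\lambda>0$ and $M_0$ such that, for the control $u^k$ with $k\ge M_0$,

$$\rho_A(t)<\lambda\ \Longrightarrow\ z\cdot R_{AA}(t)z\ge\lambda|z|^2 . \tag{3.3}$$

Indeed, otherwise a weakly convergent subsequence and a convergent sequence of times would contradict (3.1). The constants $C$ may now depend on the data, on the bounds in (2.10) and on $\lambda$.

A *weight* is a family $\chi=(\chi_j)$ of Lipschitz functions from $[0,T]$ to $(0,1]$. Define

$$\Phi_{\tau,\chi}(u)=\min_{w\in H^1}\sum_j\int\chi_jX_j,\qquad X_j=|u_j-w_j|^2+\tau^{-1}|\dot w_j|^2 .$$

The minimizer $w$ is unique and satisfies

$$\int\chi_j(u_j-w_j)\cdot\phi=\tau^{-1}\int\chi_j\dot w_j\cdot\dot\phi\qquad\text{for all }\phi\in H^1. \tag{3.4}$$

If $u$ is admissible, replacing $w_j$ by $P_jw_j$ does not increase $X_j$, so $w$ takes its values in $U$. Also $\Phi_{\tau,\chi}(u)\le\Phi_\tau(u)\le C$.

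In Lemmas 3.1 to 3.3 the quantities $u,\sigma,r,\rho,w,X$ refer to the iterate $u^k$, and

$$I=\sum_j\int\chi_j\dot\sigma_j\cdot\dot w_j,\qquad W=\sum_j\int\chi_j|\dot w_j|^2,\qquad \kappa=\frac{\lambda\underline\varepsilon}4 .$$

*Lemma 3.1.*

Let $\tau\ge2\kappa$, and suppose that for some $E\ge0$

$$I\ge\frac\lambda{2\tau}W-E. \tag{3.5}$$

Then, for every weight $\chi'$,

$$\Phi_{\tau-\kappa,\chi'}(u^k)\le\Phi_{\tau,\chi}(u^{k-1})+\frac{CE}\tau+Cd_k^2+2\sum_j\int(\chi'_j-\chi_j)_+X_j .\qquad\square \tag{3.6}$$

*Proof of Lemma 3.1.*

Since $w_j(t)\in U_j$, relation (2.9) gives, a.e.,

$$(u_j^k-u_j^{k-1})\cdot(u_j^k-w_j)\le-\varepsilon_k(\sigma_j+e_j^k)\cdot(u_j^k-w_j).$$

The function $\Phi_{\tau,\chi}$ is convex, and its gradient at $u^k$ has blocks $2\chi_j(u_j^k-w_j)$. Using (3.4) with $\phi=\sigma_j+e_j^k$, then (3.5) and Young's inequality, we obtain

$$\Phi_{\tau,\chi}(u^k)-\Phi_{\tau,\chi}(u^{k-1})\le-\frac{2\varepsilon_k}\tau I+\frac C\tau d_kW^{1/2}\le-\frac{2\kappa}{\tau^2}W+\frac{CE}\tau+Cd_k^2 .$$

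Now use the same $w$ as a competitor for $\Phi_{\tau-\kappa,\chi'}(u^k)$. Since $(\tau-\kappa)^{-1}\le\tau^{-1}+2\kappa\tau^{-2}\le2\tau^{-1}$,

$$\Phi_{\tau-\kappa,\chi'}(u^k)\le\Phi_{\tau,\chi}(u^k)+\frac{2\kappa}{\tau^2}W+2\sum_j\int(\chi_j'-\chi_j)_+X_j .$$

Adding the two inequalities gives (3.6). □

The next lemma says that $u_j$ hardly oscillates away from the double zeros of $\sigma_j$. It uses the estimate

$$\operatorname{meas}\{\rho_j\ge\alpha,\ |\sigma_j|<\gamma\}\le C\gamma/\alpha^2\qquad(0<\alpha\le1,\ \gamma>0), \tag{3.7}$$

which is a particular case of Lemma 1 of the annex.

*Lemma 3.2.*

Let $\alpha,\beta,\gamma\in(0,1]$ and $\chi_j\ge\beta$. Then

$$\int_{\{\rho_j\ge\alpha\}}|u_j-P_j(-\sigma_j/\gamma)|\le\frac C\alpha\sqrt{\gamma+d_k}, \tag{3.8}$$

$$\int_{\{|\sigma_j|\ge\gamma\}}X_j\le\frac C{\beta\gamma^2}\big(d_k^2+\tau^{-1}\big). \tag{3.9}$$

If moreover $|\dot\chi_j|\le\sqrt\tau\,\chi_j$ and $\tau\ge4/T^2$, then $|\dot w_j|\le C\sqrt\tau$, and so $X_j\le C$. □

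*Proof of Lemma 3.2.*

Where $\sigma_j\ne0$, let $\hat u(t)$ be the minimizer of the linear form $\sigma_j(t)$ over $U_j$. By (2.6) it is unique and locally Lipschitz, with $|\dot{\hat u}|\le C/|\sigma_j|$. The point $v=P_j(-\sigma_j/\gamma)$ minimizes the linear form $\sigma_j+\gamma v$, and $u_j$ minimizes $\sigma_j+r_j$. Hence (2.6) also gives

$$|\sigma_j|\,|u_j-\hat u|\le C|r_j|,\qquad|\sigma_j|\,|v-\hat u|\le C\gamma .$$

Split the integral in (3.8) according to whether $|\sigma_j|\ge\gamma'$. By (3.7) it is at most $C(\gamma+d_k)/\gamma'+C\gamma'/\alpha^2$. The choice $\gamma'=\alpha\sqrt{\gamma+d_k}$ proves (3.8).

Put $\psi(x)=\min(1,(x-1)_+)$ and $\theta=\psi(2|\sigma_j|/\gamma)$. Taking $\phi=\theta^2(w_j-\hat u)$ in (3.4), we find

$$\int\chi_j\theta^2X_j\le\int\chi_j\theta^2|u_j-w_j|\,|u_j-\hat u|+\frac C{\gamma\tau}\int\chi_j\theta|\dot w_j| .$$

By Young's inequality the left side is at most $C\gamma^{-2}(d_k^2+\tau^{-1})$. This gives (3.9).

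Finally, (3.4) means that $(\chi_j\dot w_j)^{\cdot}=\tau\chi_j(w_j-u_j)$. Under the additional hypotheses, $|\ddot w_j|\le C\tau+\sqrt\tau|\dot w_j|$. Taylor's formula on an interval of length $\tau^{-1/2}$ then gives $\|\dot w_j\|_\infty\le C\sqrt\tau+\frac12\|\dot w_j\|_\infty$. □

We now build a partition of unity which records the blocks that are nearly singular. List the subsets of $\{1,\dots,q\}$ as $A_1,\dots,A_\nu$ by nonincreasing cardinality, so that $\nu=2^q$ and $A_\nu=\emptyset$. Given a small $\eta_0\in(0,\lambda)$, put

$$\eta_i=\eta_{i-1}^7,\qquad\eta=\eta_{\nu-1}^2,\qquad\beta=\eta^3,\qquad\delta=\beta^9 .$$

For $i<\nu$ let $\zeta_i=\psi(\log\rho_{A_i}/\log\eta_i)$, with $\zeta_i=1$ where $\rho_{A_i}=0$. Thus $\zeta_i=1$ where $\rho_{A_i}\le\eta_i^2$, and $\zeta_i=0$ where $\rho_{A_i}\ge\eta_i$. Moreover

$$|\dot\zeta_i|\le C\eta_i^{-2},\qquad|\dot\zeta_i|\,\rho_{A_i}\le C/|\log\eta_0| . \tag{3.10}$$

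Set $\zeta_\nu=1$ and

$$Q_i=\prod_{i'<i}(1-\zeta_{i'}^2),\qquad\pi_i=Q_i\zeta_i^2,\qquad\omega_j=\sum_{i\,:\,j\in A_i}\pi_i .$$

Then $\sum_i\pi_i=1$, and

$$\pi_i(t)>0\ \Longrightarrow\ \rho_{A_i}(t)<\eta_i\ \text{ and }\ \rho_j(t)>\eta_{i-1}^2\ \text{ for all }j\notin A_i . \tag{3.11}$$

To see the second assertion, note that $A_i\cup\{j\}=A_{i'}$ for some $i'<i$. Since $\zeta_{i'}(t)<1$, we have $\rho_{A_{i'}}(t)>\eta_{i-1}^2>\rho_{A_i}(t)$.

It follows that

$$\omega_j=1\ \text{ on }\{\rho_j\le\eta\},\qquad\omega_j\rho_j\le\eta_0 . \tag{3.12}$$

In addition, $\omega_j$ is a function of $(\rho_1,\dots,\rho_q)$ with Lipschitz constant at most $C/\eta$.

*Lemma 3.3.*

Let $k\ge M_0$, $d_k\le\delta$ and $\tau\ge\delta^{-3}$. Let $\chi_j=\beta+(1-\beta)\mu_j$, where the $\mu_j$ are Lipschitz and satisfy

$$0\le\mu_j\le\omega_j,\qquad|\dot\mu_j|\le C_1/\beta,\qquad\operatorname{meas}\{\mu_j<\omega_j\}\le C_1\eta . \tag{3.13}$$

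If $\eta_0$ is small enough, then

$$\int_{\{\mu_j<1\}}X_j\le C\eta, \tag{3.14}$$

and (3.5) holds with $E=C/|\log\eta_0|^2$. Here $C$ and the bound on $\eta_0$ may also depend on $C_1$. □

*Proof of Lemma 3.3.*

Put $Z_j=\{\mu_j<\omega_j\}$. Since $|\dot\chi_j|/\chi_j\le C_1\beta^{-2}\le\sqrt\tau$, Lemma 3.2 gives $X_j\le C$. From (3.7) and (3.9), with $\alpha=\beta$ and $\gamma=\beta^6$,

$$\int_{\{\rho_j\ge\beta\}}X_j\le C\beta^4+C\beta^{-13}\delta^2\le C\beta^4 . \tag{3.15}$$

By (3.12), the set $\{\mu_j<1\}$ is contained in $Z_j\cup\{\rho_j\ge\beta\}$. This proves (3.14). The rest of the proof has three steps.

a) *We replace $\mu_j$ by $\omega_j$.* Let $\phi=(\omega_j-\mu_j)\dot\sigma_j$ and $v=P_j(-\sigma_j/\delta)$. The projection is monotone, so $\dot\sigma_j\cdot\dot v\le0$ a.e. By (3.12), $|\phi|\le\eta_0$. Integration by parts gives

$$\int\phi\cdot\dot w_j\le\int\phi\cdot(\dot w_j-\dot v)\le C\eta_0+\int|\dot\phi|\,|w_j-v| .$$

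We have $\dot\phi=0$ a.e. outside $Z_j$. Also $|\dot\phi|\le C$ on $\{\rho_j<\beta\}$, and $|\dot\phi|\le C/\beta$ everywhere. By (3.8) and (3.15), the integral of $|w_j-v|$ over $\{\rho_j\ge\beta\}$ is at most $C\beta^2$. The last integral above is therefore at most $C\eta+C\beta$, and

$$\sum_j\int\mu_j\dot\sigma_j\cdot\dot w_j\ge\sum_j\int\omega_j\dot\sigma_j\cdot\dot w_j-C\eta_0=\sum_{i<\nu}\int\pi_i\dot\sigma_{A_i}\cdot\dot w_{A_i}-C\eta_0 . \tag{3.16}$$

b) *We estimate one term of the last sum.* Fix $i<\nu$, write $A,\pi,Q,\zeta$ without the index, and let $B$ be the complement of $A$. For $j\in B$ put $v_j=P_j(-\sigma_j/\eta_{i-1}^6)$. On the relatively open set $\{\rho_A<\lambda\}$, which contains the support of $\zeta$, define

$$S=R_{AA},\qquad b=S^{-1}(a_A-R_{AB}v_B),\qquad z=w_A-b .$$

By (3.3), $|z|\le C$ and $|\dot b|\le C\eta_{i-1}^{-6}$. Equation (2.7) becomes

$$-\ddot\sigma_A=Sz+S(u_A-w_A)+R_{AB}(u_B-v_B).$$

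Integrating by parts, we get $\int\pi\dot\sigma_A\cdot\dot w_A=T_1+T_2+T_3$, where

$$T_1=\int\pi\dot\sigma_A\cdot\dot b+[\pi\dot\sigma_A\cdot z]_0^T-\int\dot Q\zeta^2\dot\sigma_A\cdot z+\int\pi R_{AB}(u_B-v_B)\cdot z,$$

$$T_2=\int Q\big(\zeta^2Sz\cdot z-2\zeta\dot\zeta\,\dot\sigma_A\cdot z\big),\qquad T_3=\int(u_A-w_A)\cdot\pi S^Tz .$$

Each term of $T_1$ has absolute value at most $C\eta_{i-1}$. For the first three, this follows from $|\dot Q|\le C\eta_{i-1}^{-2}$ and from $|\dot\sigma_A|\le\eta_{i-1}^7$ on the support of $\zeta$. For the fourth, it follows from (3.11) and from (3.8) with $\alpha=\eta_{i-1}^2$ and $\gamma=\eta_{i-1}^6\ge d_k$.

By (3.3), Young's inequality and (3.10),

$$T_2\ge-\lambda^{-1}\int\dot\zeta^2|\dot\sigma_A|^2\ge-C/|\log\eta_0|^2 .$$

For $T_3$, put $\phi=\pi S^Tz$, extended by zero. Then $|\phi|\le C$ and $|\dot\phi-\pi S^T\dot w_A|\le C/\eta$. In particular $|\dot\phi|\le C\sqrt\tau$. For $j\in A$, (3.4) and (3.14) give

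$$\Big|\int(u_j-w_j)\cdot\phi_j-\tau^{-1}\int\dot w_j\cdot\dot\phi_j\Big|\le C\int(1-\chi_j)X_j^{1/2}\le C\sqrt\eta .$$

Using (3.3) again,

$$T_3\ge\frac\lambda\tau\int\pi|\dot w_A|^2-\frac C{\eta\sqrt\tau}-C\sqrt\eta .$$

c) *We sum over $i$.* By (3.16) and step b),

$$\sum_j\int\mu_j\dot\sigma_j\cdot\dot w_j\ge\frac\lambda\tau\sum_j\int\omega_j|\dot w_j|^2-\frac C{|\log\eta_0|^2}\ge\frac\lambda\tau W-\frac C{|\log\eta_0|^2}.$$

The second inequality uses (3.14) and the fact that $\omega_j=1$ where $\mu_j=1$. Finally, integration by parts gives $|\int\dot\sigma\cdot\dot w|\le C$. Since $\chi_j=\beta+(1-\beta)\mu_j$ and $\beta\le1/2$, we obtain (3.5). □

*Lemma 3.4.*

Let $\tau$ be large enough, $M_0\le M\le N$ and $N-M\le\tau^3$. Put $\tau_k=\tau+\kappa(N-k)$. Then

$$\Phi_{\tau}(u^N)\le\Phi_{\tau_M}(u^M)+\frac C{\log\tau}+C\sum_{M<k\le N}d_k^2 .\qquad\square$$

*Proof of Lemma 3.4.*

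Choose $\eta_0$ so that $\delta^{-3}=\tau$. Then $|\log\eta_0|$ is a fixed multiple of $\log\tau$. Since $N-M\le\tau^3$,

$$\sum_{M<k\le N}\tau_{k-1}^{-1}\le C\log\tau . \tag{3.17}$$

Call $k\in(M,N]$ *slow* if $d_k\le\delta$, and *fast* otherwise. By (2.11) there are at most $C\delta^{-2}$ fast indices, and the sum of the corresponding $d_k$ is at most $C/\delta$. Let $k_1<\dots<k_L$ be the slow indices, possibly with $L=0$, and put $k_0=M$.

a) *Construction of the weights.* Let $\omega_j^s$ be the function $\omega_j$ associated with $u^{k_s}$, and let $\theta_j^s=\psi(|\sigma_j^{k_s}|/\beta)$. Define

$$\mu_j^1=\omega_j^1,\qquad\mu_j^{s+1}=\min\big(\omega_j^{s+1},\ \max(\mu_j^s,\theta_j^s)\big). \tag{3.18}$$

Let $\chi^k=\beta+(1-\beta)\mu^s$ for $k_{s-1}<k\le k_s$, and $\chi^k=1$ for $k>k_L$.

We claim that $\mu^s$ satisfies (3.13) for the iterate $u^{k_s}$, with $C_1$ depending only on the data. The first two conditions are clear, since minima and maxima preserve a Lipschitz bound.

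For the third, let $t$ be such that $\mu_j^s(t)<\omega_j^s(t)$. Let $s(t)<s$ be the last earlier index at which $\mu_j$ and $\omega_j$ agree at $t$. After $s(t)$, the minimum in (3.18) is given by its second argument. Hence the numbers $\omega_j^{s(t)}(t)$ and $\theta_j^{s'}(t)$, for $s(t)\le s'<s$, are all at most $\mu_j^s(t)<1$. By (3.12),

$$\rho_j^{k_{s(t)}}(t)>\eta,\qquad|\sigma_j^{k_{s'}}(t)|<2\beta\quad\text{for }s(t)\le s'<s .$$

Given two such times $t,t'$, consider the iterate $u^{k_{s'}}$ with $s'=\max(s(t),s(t'))$. It has $|\sigma_j|<2\beta$ at both times, and $\rho_j>\eta$ at one of them. Lemma 1 of the annex bounds the measure of $\{\mu_j^s<\omega_j^s\}$ by $C\beta/\eta^2=C\eta$. This proves the claim.

We now apply Lemma 3.1 at each $k\in(M,N]$, with parameter $\tau_{k-1}$ and weights $\chi=\chi^k$, $\chi'=\chi^{k+1}$. The inequalities telescope. Since $\chi^{M+1}\le1$ and $\chi^{N+1}=1$, it remains to bound the sums of two kinds of error terms by $C/\log\tau$.

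b) *The terms $E/\tau_{k-1}$.* By Lemma 3.3 and (3.17), the slow indices contribute at most $C/\log\tau$. At a fast index, integration by parts gives $|I|\le C/\beta$, and $W/\tau_{k-1}\le C$. So (3.5) holds with $E=C/\beta$. The fast indices therefore contribute at most $C\delta^{-2}/(\beta\tau)=C\delta/\beta$.

c) *The changes of weight.* These occur only at slow indices. At $k_L$, the last term of (3.6) is at most $C\eta$, by (3.14).

Let $s<L$. At a time where $\mu_j^{s+1}>\mu_j^s$, we have $\theta_j^s>\mu_j^s$. Thus $|\sigma_j^{k_s}|>\beta$ and $\mu_j^{s+1}=\min(\omega_j^{s+1},\theta_j^s)$ there. On the other hand $\mu_j^s\ge\min(\omega_j^s,\theta_j^{s-1})$ everywhere, with the convention $\theta^0_j=\theta^1_j$. By (2.8),

$$(\mu_j^{s+1}-\mu_j^s)_+\le|\omega_j^{s+1}-\omega_j^s|+|\theta_j^s-\theta_j^{s-1}|\le\frac C\beta(\delta+\Delta_s+\Delta_{s+1}),$$

where $\Delta_s=\sum_{k_{s-1}<k<k_s}d_k$. Only fast indices occur in these sums, so $\sum_s\Delta_s\le C/\delta$.

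We use (3.9) with $\gamma=\beta$, then (2.11) and (3.17). The total contribution of the indices $k_1,\dots,k_{L-1}$ is at most

$$\frac C{\beta^4}\sum_{s<L}(\delta+\Delta_s+\Delta_{s+1})\big(d_{k_s}^2+\tau_{k_s-1}^{-1}\big)\le\frac C{\beta^4}\big(\delta\log\tau+\delta^{-1}\delta^2\big)\le C\beta^5\log\tau .$$

The numbers $\eta$, $\beta$ and $\delta/\beta$ are fixed negative powers of $\tau$, so the lemma follows. □

*Proof of Theorem 3.1.*

Keep the notation $\tau_k=\tau+\kappa(N-k)$, now for arbitrary $N\ge M\ge M_0$. Put $N_0=N$ and, as long as $N_i>M$,

$$N_{i+1}=\max\big(M,\ N_i-\lfloor\tau_{N_i}^3\rfloor\big).$$

If $\tau_0$ is large and $N_{i+1}>M$, then $\tau_{N_{i+1}}\ge\tau_{N_i}^2$. Hence $\log\tau_{N_i}\ge2^i\log\tau$ whenever $N_i>M$. Apply Lemma 3.4 between $N_{i+1}$ and $N_i$, with $\tau_{N_i}$ in place of $\tau$, and add:

$$\Phi_\tau(u^N)\le\Phi_{\tau_M}(u^M)+\frac{2C}{\log\tau}+C\sum_{M<k\le N}d_k^2 .$$

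Since $\Phi_{\tau_M}\le\Phi_\tau$, this and (2.11) give (3.2).

Let $\alpha>0$. Choose $M\ge M_0$ so that the last term of (3.2) is at most $\alpha^2/2$ for all $N\ge M$. As $H^1$ is dense in $L^2$, we have $\Phi_\tau(u^M)\to0$ when $\tau\to\infty$. So there is $\tau$ such that $\Phi_\tau(u^N)\le\alpha^2$ for all $N\ge M$.

Each of these $u^N$ lies within $\alpha$ of the set of admissible $w\in H^1$ with $\|\dot w\|^2\le\tau\alpha^2$. That set is compact in $L^2$. Hence $\{u^k\}$ is totally bounded. Its limit points are extremals by Proposition 2.1, and the remaining assertions follow. □

*Remark 3.2.*

The algorithm enters only through (2.9) to (2.11). The theorem therefore also holds for the gradient projection method, for which $e^k=\sigma^{k-1}-\sigma^k$. □

Once compactness is known, the classical arguments of Ostrowski and Fejér give convergence of the whole sequence.

*Theorem 3.2.*

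In addition to the hypotheses of Theorem 3.1, assume one of the following:

(i) some weak limit point is isolated, for the $L^2$ norm, among the extremals having the same cost;

(ii) the set of extremals is at most countable;

(iii) $J$ is convex on the admissible set, and $f_1,l_1$ do not depend on $y$.

Then $\{u^k\}$ converges in $L^2$ to an extremal. In case (iii) the limit is an optimal control. □

*Proof*

By Theorem 3.1, weak and strong limit points coincide. Since $d_k\to0$, they form a compact connected subset of $L^2$, on which $J$ is constant. In cases (i) and (ii) this set is a single point.

In case (iii) we have $\sigma^k+e^k=\sigma^{k-1}$, and any limit point $\bar u$ is optimal. By (2.9), convexity and (2.8),

$$\|u^k-\bar u\|^2-\|u^{k-1}-\bar u\|^2\le2\varepsilon_k\langle\sigma^{k-1},\bar u-u^k\rangle\le2\varepsilon_k\big(J(\bar u)-J(u^k)\big)+Cd_k^2\le Cd_k^2 .$$

So $\|u^k-\bar u\|$ converges. Its limit is zero because $\bar u$ is a strong limit point. □

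## IV - A PROBLEM WITHOUT COMPACTNESS

We show that the strict inequality in (3.1) cannot be relaxed. The idea is to turn the iterates slowly, with almost no loss of norm. It comes from the Hilbert space examples of J.-B. Baillon [1] and H. Hundal [7], and we realize it here with a running cost.

Take $T=1$, $n=m=3$, the unit ball as $U$, and

$$\dot y=u,\qquad J(u)=\int l_0(y,t)\,dt .$$

For smooth $l_0$, hypotheses (2.4) to (2.6) hold, and $R$ is the Hessian of $l_0$ with respect to $y$.

*Proposition 4.1.*

Let $\varepsilon_k=\varepsilon\in(0,1/2]$. There exist an admissible $u^0$ and a $C^\infty$ function $l_0\ge0$, convex in $y$ and vanishing exactly for $y=0$, such that (2.11) holds, $u^k\to0$ weakly, and $\|u^k\|\ge1/2$ for all $k$. Consequently no subsequence converges a.e. □

*Proof*

We shall have $|R|\le1$ for $|y|\le1$. The algorithm is then the gradient projection method for a convex function with 1-Lipschitz gradient. Hence, for every admissible $v$,

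$$J(u^k)\le J(v)+\langle\sigma^{k-1},u^k-v\rangle+\tfrac12d_k^2 .$$

Together with the projection inequality, this gives

$$\|u^k-v\|^2+2\varepsilon J(u^k)\le\|u^{k-1}-v\|^2+2\varepsilon J(v). \tag{4.1}$$

The choice $v=u^{k-1}$ gives (2.11). The choice $v=0$ shows that $\|u^k\|$ is nonincreasing and that $J(u^k)\to0$, whence $u^k\to0$ weakly. It remains to construct $l_0$ so that $\|u^k\|\ge1/2$ along a subsequence.

a) *A path of controls.* Let $E_1,E_2,E_3$ be the canonical basis. For an integer $s\ge0$ and $\theta\in[0,\pi]$, put

$$n_s(\theta)=(-1)^s\cos\theta\,E_1+\sin\theta\,E'_s,$$

where $E'_s=E_2$ for even $s$ and $E'_s=E_3$ for odd $s$. Divide each dyadic interval of length $2^{-s}$ into quarters by points $t_0<\dots<t_4$. Let $V_{s,\theta}$ take the values $n_s(\theta)$, $n_s(0)$, $-n_s(0)$, $-n_s(\theta)$ on these quarters. Since $V_{s,\pi}=V_{s+1,0}$, these controls form a path on the unit sphere of $L^2$.

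For any admissible $u$ with state $y$,

$$\langle u,\partial_\theta V_{s,\theta}\rangle=\sum n_s'(\theta)\cdot\big(y(t_1)+y(t_3)-y(t_0)-y(t_4)\big), \tag{4.2}$$

the sum being over the dyadic intervals. Write this as a sum of $2^{s+2}$ terms $\xi\cdot y(t')$ with $|\xi|=1$.

Each of these terms is nonnegative when $u$ is $V_{s,\theta}$ or a later point of the path. Indeed, $y(t_0)=y(t_4)=0$ and $y(t_1)=y(t_3)$ for such controls. Up to a positive factor, $n_s'(\theta)\cdot y(t_1)$ equals

- $\sin(\theta'-\theta)$ for $u=V_{s,\theta'}$ with $\theta'\ge\theta$;
- $(1+\cos\theta')\sin\theta$ for $u=V_{s+1,\theta'}$;
- zero for all later controls.

Choose successive points $v_0=V_{0,0},v_1,\dots$ on the path, including every $V_{s,0}$, with angular increments $\alpha_i>0$ such that $\sum\alpha_i^2\le1/16$. Write $v_i=V_{s,\theta}$ with $\theta<\pi$, and $v_i'=\partial_\theta V_{s,\theta}$. Then $\|v_{i+1}-v_i-\alpha_iv_i'\|\le\alpha_i^2/2$.

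b) *The cost.* Let $\varphi$ be $C^\infty$ and convex, zero on $(-\infty,0]$ and positive elsewhere. Put $\gamma_i=2^{-s-3}\alpha_i$ and

$$\Psi_i(y,t)=\varphi(|y|^2-4^{-s})+\sum_{(t',\xi)}\varphi\big(\gamma_i^2-(t-t')^2\big)\,\varphi(-\xi\cdot y-\gamma_i),\qquad J_i(u)=\int\Psi_i(y,t)\,dt .$$

Here $(t',\xi)$ runs over the terms of (4.2) for $v_i$. States are 1-Lipschitz, so step a) gives $J_i(v_{i'})=0$ for $i'\ge i$.

If $J_i(u)=0$, then $\langle u,v_i'\rangle\ge-\alpha_i/2$ by (4.2). By weak compactness there is thus $m_i>0$ such that, for admissible $u$,

$$J_i(u)\le m_i\ \Longrightarrow\ \langle u,v_i'\rangle\ge-\alpha_i . \tag{4.3}$$

Choose numbers $c_i>0$ and integers $N_i$ alternately. Take $c_i$ so small that

- the derivatives of $c_i\Psi_i$ of order at most $i+2$ have norm at most $2^{-i-1}$ for $|y|\le i+1$;
- $2\varepsilon N_{i'}c_i\sup J_i\le2^{-i}\alpha_{i'}^2$ for all $i'<i$.

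Then take $N_i\ge3/(\varepsilon c_im_i)$. The function $l_0=\sum c_i\Psi_i$ is smooth and convex in $y$, vanishes exactly for $y=0$, and has $|R|\le1$ for $|y|\le1$. Moreover $2\varepsilon N_iJ(v_i)\le\alpha_i^2$.

c) *The iterates follow the path.* Let $u^0=v_0$, $k_{-1}=0$ and $k_i=k_{i-1}+N_i$. Add the inequalities (4.1) with $v=v_i$ for $k_{i-1}<k\le k_i$. Since $J(u^k)$ is nonincreasing,

$$\|u^{k_i}-v_i\|^2+2\varepsilon N_iJ(u^{k_i})\le\|u^{k_{i-1}}-v_i\|^2+\alpha_i^2\le5 .$$

Hence $J_i(u^{k_i})\le m_i$, and (4.3) yields

$$\|u^{k_i}-v_{i+1}\|^2-\|u^{k_i}-v_i\|^2=-2\langle u^{k_i},v_{i+1}-v_i\rangle\le3\alpha_i^2 .$$

By induction, $\|u^{k_i}-v_i\|^2\le4\sum_{i'}\alpha_{i'}^2\le1/4$. As $\|v_i\|=1$, we get $\|u^{k_i}\|\ge1/2$. □

## V - CONCLUSION

For the control-affine problems considered here, a pointwise sign condition on the weak limit points turns the global convergence theorem of [2] into a statement in norm. The condition involves neither convexity nor local optimality, and its strictness cannot be dropped.

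The class of problems is narrower than that of [2]. Our proof does not cover noncommuting controlled fields, general convex control sets, or singular arcs of higher order. Outside the cases of Theorem 3.2, we have not proved that the limit point is unique.

REFERENCES

[1] J.-B. BAILLON. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. 28, pp. 369-376, 1978.

[2] J. F. BONNANS. On an algorithm for optimal control using Pontryagin's maximum principle. INRIA Research Report 254, 1983.

[3] J. F. BONNANS - J. GIANATTI - F. J. SILVA. On the convergence of the Sakawa-Shindo algorithm in stochastic control. Math. Control Relat. Fields 6, pp. 391-406, 2016.

[4] J.-M. CORON - L. DENG - X. ZHANG. A Palais-Smale type condition for optimal control problems. arXiv:2610.13070, 2026.

[5] Y. FENG - J. LU. Mirror descent for deterministic optimal control. arXiv:2605.02653, 2026.

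[6] B. S. GOH. Necessary conditions for singular extremals involving multiple control variables. SIAM J. Control 4, pp. 716-731, 1966.

[7] H. S. HUNDAL. An alternating projection that does not converge in norm. Nonlinear Anal. 57, pp. 35-61, 2004.

[8] R. KATZ - F. CALÀ CAMPANA - G. GIORDANO. Sakawa-Shindo algorithm for optimal control of time-delay systems, with applications to epidemiology. arXiv:2604.25279, 2026.

[9] H. J. KELLEY. A second variation test for singular extremals. AIAA J. 2, pp. 1380-1382, 1964.

[10] J. PREININGER - P. T. VUONG. On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions. Comput. Optim. Appl. 70, pp. 221-238, 2018.

[11] Y. SAKAWA - Y. SHINDO. On global convergence of an algorithm for optimal control. IEEE Trans. Automat. Control 25, pp. 1149-1153, 1980.

[12] A. SCAGLIOTTI. A gradient flow equation for optimal control problems with end-point cost. arXiv:2107.00556, 2021.

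ANNEX

In the following estimate the control may depend on the pair of times. This is what Lemma 3.4 requires.

*Lemma 1*

Assume (2.4) and (2.5), and fix a block $j$. Let $0<\alpha\le1$, $\gamma>0$, and let $Z\subset[0,T]$ be measurable. Suppose that for all $t,t'\in Z$ there is an admissible control for which

$$|\sigma_j(t)|<\gamma,\qquad|\sigma_j(t')|<\gamma,\qquad\max(\rho_j(t),\rho_j(t'))\ge\alpha .$$

Then $\operatorname{meas}Z\le C\gamma/\alpha^2$, where $C$ depends only on the data. □

*Proof*

If $\gamma>\alpha$, it suffices to take $C\ge T$. Suppose $\gamma\le\alpha$, and let $K\ge1$ bound $|\ddot\sigma|$ for all admissible controls. For $t,t'\in Z$, the associated control has $|\dot\sigma_j|\ge\alpha$ at one of the two times. Taylor's formula at that time gives

$$2\gamma\ge\alpha|t-t'|-\tfrac K2|t-t'|^2 .$$

Thus $|t-t'|\le\alpha/K$ implies $|t-t'|\le4\gamma/\alpha$. Cover $[0,T]$ by at most $1+KT/\alpha$ intervals of length $\alpha/K$. Each of them meets $Z$ in a set of diameter at most $4\gamma/\alpha$, and the estimate follows. □
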